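# When Can a Policy Be Evaluated Across Multiple Experimental Datasets? A Graphical Criterion on the Nuisance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a multi-stage policy can often be identified by chaining experiments from different populations, one for each stage. Estimators of the resulting formula rely on models for two nuisance functions per stage: an outcome regression and a density ratio. We determine which models are enough. We work with a fixed number of stages, countable state spaces, ratios bounded above and below, and a family of causal diagrams that includes the full-history and Markov cases. The diagram singles out *critical pairs* of stages $a\le b$. The value can be estimated uniformly consistently if, for each critical pair and at each scale, the ratio class of stage $a$ and the regression class of stage $b$ jointly shatter only boundedly many trajectories. This holds for arbitrary bounded classes, none of which needs to be learnable. The condition is also necessary for classes that are convex, symmetric, contain the constants, and are stratified on one binary component of each variable. For such classes it classifies multiple robustness. In particular, if one nuisance per stage is modelled parametrically and the other is unrestricted, exactly $m+1$ of the $2^m$ choices allow uniformly consistent estimation.

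## 1 Introduction

Evidence about a treatment strategy rarely comes from one study that followed it from start to finish. More often, each of its steps was tested at a different site and on different patients. The theory of transportability says when such studies determine the value of the whole strategy in a new population [2, 3].

Identification does not settle whether the value can be learned from samples. With rich covariates, some statistical model is unavoidable [4]. Jung and Bellot [1] gave a debiased machine learning estimator for chains of $m$ experiments. At each stage $i$ it uses an outcome regression $\mu^i$ and a density ratio $\omega^i$, and its guarantee assumes that these $2m$ functions have been estimated well.

This leaves open what has to be known about the nuisances in the first place. The question is harder than in a single study, because most of them are not regressions of anything observed. Learning $\mu^i$ requires the later experiments, and learning $\omega^i$ requires the earlier ones. A weak model at one stage can therefore disable a correct model at another. Existing results give sufficient conditions for particular estimators (Appendix A).

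We give a condition that applies to all estimators. It uses the mutual fat-shattering dimension of Hu and Peale [5], which compares two function classes on one domain. The new question is which classes, from which stages, have to be compared. Our contributions are as follows.

1. **Sec. 3:** For two experiments, three comparisons decide the problem, and one of them crosses stages (Thm. 1).
2. **Sec. 4:** For any number of experiments and any sequential diagram, we give a graphical criterion that lists the necessary comparisons (Thm. 2). An estimator that switches between weighting and regression along each trajectory proves sufficiency (Thm. 3). A lower bound for regular classes proves necessity (Thm. 4).
3. **Sec. 5:** We derive which patterns of parametric and unrestricted nuisances allow estimation (Cor. 1).

### 1.1 Preliminaries

All variables have countable ranges, and no bound depends on their cardinalities. A class $\mathcal F$ of functions into $[-1,1]$ *$\gamma$-shatters* $s_1,\dots,s_N$ if there are levels $h_1,\dots,h_N$ such that, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_j(f(s_j)-h_j)\ge\gamma$ for all $j$. The supremum of such $N$ is $\mathrm{fat}_\gamma(\mathcal F)$. We say that $\mathcal F$ has *dimension at most $d$* if $\mathrm{fat}_\gamma(\mathcal F)\le d$ for all $\gamma>0$. Subsets of a $d$-dimensional linear space are examples.

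Unless called absolute, the positive constants $C,c$ depend only on the number of stages $m$ and the overlap bound $B$ defined below. We use the following entropy bound.

**Proposition 1** (Mendelson and Vershynin [6, Thm. 1]). *There are absolute constants $K$ and $c_0\in(0,1]$ such that, for every class $\mathcal F$ of functions into $[-1,1]$, every probability measure $Q$ and every $0<t<1$, any $t$-separated subset of $\mathcal F$ in $L_2(Q)$ has log-cardinality at most $K\,\mathrm{fat}_{c_0t}(\mathcal F)\log(2/t)$.*

## 2 Policy Evaluation from Chained Experiments

Let $W_0$ be the baseline covariates and $W_i$ the response to the $i$-th treatment. The outcome is $W_m=Y\in[-1,1]$. A *trajectory* is a point in the product of the ranges of $W_0,\dots,W_m$.

**Definition 1** (**Sequential diagram**). *A sequential diagram is given by index sets $I_0=\emptyset,I_1,\dots,I_m$ with $i-1\in I_i\subseteq I_{i-1}\cup\{i-1\}$. The state at stage $i$ is $\mathbf S_i=(W_t)_{t\in I_i}$, and the parents of $W_i$ are the variables in $\mathbf S_i$. We put $\mathbf S_{m+1}=Y$.*

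A variable thus enters the state when it is generated, and never returns once it has left.

Under the target policy, the target population has law $\nu=\prod_{i=0}^mK_i(w_i\mid \mathbf s_i)$. Source $i$ shares the mechanism $K_i$ with the target but has its own law $g_i$ of $\mathbf S_i$. Source $0$ supplies the target covariates $W_0\sim K_0$. We write $\mathbb E_i$ for expectation in source $i$. The task is the following.

- **Input:** for each $i=0,\dots,m$, an independent sample of $n$ i.i.d. draws of $(\mathbf S_i,W_i)$ from $g_i\otimes K_i$.
- **Query:** the policy value $\psi=\mathbb E_\nu[Y]$.

**Example 1** (**Full-history and Markov diagrams**). Fix a deterministic policy. In each source, keep the patients whose treatments agree with it. With $I_i=\{0,\dots,i-1\}$, the query is the multi-experiment adjustment formula of [1]. With $I_i=\{i-1\}$, it is finite-horizon off-policy evaluation from a separate dataset for each step.

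A stochastic policy can be handled by subsampling a source with known randomization until its $i$-th treatment follows that policy, and then including the treatment in $W_i$. Our upper bounds cover this case because they hold for all kernels. The lower bound concerns the model in which the kernels have no known component. ∎

The nuisances are
$$\mu^i(\mathbf S_i)=\mathbb E_\nu[Y\mid \mathbf S_i],\qquad \omega^i(\mathbf S_i)=\frac{\nu(\mathbf S_i)}{g_i(\mathbf S_i)}.$$
In particular, $\mu^0=\psi$, $\mu^{m+1}=Y$ and $\omega^0=1$.

**Definition 2** (**Nuisance model**). *Fix $B\ge2$. For $i=1,\dots,m$, let $\mathcal F_i$ and $\mathcal G_i$ be known nonempty classes of functions of $\mathbf S_i$ into $[-1,1]$. The model consists of all kernels and source laws such that $g_i$ and $\nu(\mathbf S_i)$ have the same support and, on this support,*
$$B^{-1}\le\omega^i\le B,\qquad \mu^i\in\mathcal F_i,\qquad \omega^i/B\in\mathcal G_i .$$
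*Let $\mathcal R_n=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\psi|$ be the minimax error over this model. The value is **estimable** if $\mathcal R_n\to0$.*

A necessary condition must exclude degenerate models. For instance, if $\mathcal G_m$ forces $\omega^m=1$, then $\psi=\mathbb E_m[Y]$ whatever the other classes are. We use the following assumption for necessity only.

**Definition 3** (**Regular classes**). *Suppose $Y$ can take the values $\pm1$, and each $W_t$ with $t<m$ is a pair $(W_t^\circ,V_t)$ with a product range. We call $W_t^\circ$ the core and $V_t\in\{\pm1\}$ the marker.*

*The class $\mathcal F_i$ is regular if there is a convex, symmetric class $\mathcal F_i^\circ$ of functions of the cores in $\mathbf S_i$, containing the constants $\pm1$, such that $\mathcal F_i$ consists of all functions whose restriction to each value of the markers in $\mathbf S_i$ lies in $\mathcal F_i^\circ$. The same definition applies to $\mathcal G_i$.*

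Bounded linear models with an intercept and Lipschitz balls are regular when fitted separately within the marker strata. So is the unrestricted class.

## 3 Combining experiments from two domains

**Example 2** (**One good model at each stage**). One trial measures the effect of a first drug on a binary response $V$. A second trial measures the effect of another drug on $Y$. The analyst knows that the first regression $\mu^1$ is constant and that the second ratio $\omega^2$ depends only on $V$. The other two nuisances may depend arbitrarily on a rich baseline covariate.

Each stage has a correct parametric model, so double robustness appears to apply at each stage. Nevertheless, the value is not estimable (Appendix B.5, Case 2). The unknown $\omega^1$ prevents us from finding the target law of $V$. The unknown $\mu^2$ prevents us from transferring outcomes back to the first trial. ∎

The obstruction involves two classes from different stages. The next definition measures it.

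**Definition 4** (**Mutual dimension across stages**). *For $1\le a\le b\le m$, let $D_{ab}(\gamma)$ be the supremum of the number of trajectories whose stage-$a$ states are $\gamma$-shattered by $\mathcal G_a$ and whose stage-$b$ states are $\gamma$-shattered by $\mathcal F_b$.*

**Theorem 1** (**Criterion for two experiments**). *Let $m=2$. In the model of Def. 2, the value is estimable if $D_{11}(\gamma)$, $D_{12}(\gamma)$ and $D_{22}(\gamma)$ are finite for all $\gamma>0$. For regular classes, the converse holds.*

The criterion can hold when no nuisance class is learnable.

**Example 3** (**Opposite monotonicities**). Let $W_0=(C_1,C_2)\in\mathbb Q^2$, let $W_1$ be binary, and use the full-history diagram. Suppose both regressions are nondecreasing in $C_1$ and $C_2$. Suppose both ratios are nondecreasing in $C_1$ and nonincreasing in $C_2$. Each of the four classes shatters arbitrarily large antichains of its own order.

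Along a chain, however, the levels of consecutive $\gamma$-shattered points differ by at least $2\gamma$, so there are at most $1/\gamma$ such points. An antichain in one order is a chain in the other. Within a stratum of $W_1$, a jointly shattered set therefore splits into at most $1/\gamma$ antichains, each of size at most $1/\gamma$. Hence all three dimensions are at most $2/\gamma^2$, and the value is estimable. ∎

## 4 Combining multiple experiments

### 4.1 Graphical criterion

With more experiments, an intermediate source can shield a late stage from an early one. Suppose $i<b$ and $I_i\subseteq I_b$, and run the target's mechanisms starting from the population of source $i$. The weight needed at stage $b$ is then $\omega^b/\omega^i$, which involves no ratio from before stage $i$. We show that this is the only kind of shielding.

**Definition 5** (**Critical pairs**). *Let*
$$r(b)=\max\{i<b:\ I_i\subseteq I_b\}.$$
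*A pair $1\le a\le b\le m$ is critical if $a\ge r(b)$. Equivalently, no stage strictly between $a$ and $b$ has its entire state retained until $b$. Put*
$$D(\gamma)=\max\{D_{ab}(\gamma):(a,b)\text{ critical}\}.$$

**Example 4** (**Three diagrams**).

| Diagram | Critical pairs |
|---|---|
| Full history | $b-a\le1$ |
| Markov | all $a\le b$ |
| $m=4$, full history except that $I_4=\{0,1,3\}$ | $b-a\le1$, and $(2,4)$ |

In the Markov diagram, distinct states share no variable, so $D_{ab}(\gamma)=\min\{\mathrm{fat}_\gamma(\mathcal G_a),\mathrm{fat}_\gamma(\mathcal F_b)\}$ for $a<b$. ∎

**Theorem 2** (**Criterion for multiple experiments**). *Consider the model of Def. 2 on any sequential diagram.*

1. *If $D(\gamma)<\infty$ for all $\gamma>0$, then the value is estimable.*
2. *For regular classes, this condition is also necessary.*
3. *For regular classes, $\mathcal R_n=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $D(\gamma)$ is bounded by a polynomial in $1/\gamma$.*

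### 4.2 Estimation

For a critical pair, let $\mathbf Z_{ab}=(W_t)_{t\in I_a\cap I_b}$ be the variables shared by the two states. If there are none, $\mathbf Z_{ab}$ is a constant. From unlabeled data we learn a set $A_{ab}$ such that $\mathcal F_b$ is simple where $\mathbf Z_{ab}\in A_{ab}$, and $\mathcal G_a$ is simple elsewhere (Lemma 2). We say that the pair *selects regression* in the first case and *selects weighting* in the second.

For $r(b)<j\le b$, let $\Delta_{jb}$ be the event that every critical pair $(a,b)$ with $a\le j$ selects weighting. Define the *weighting regions*
$$\Delta_j=\bigcup_{b:\ r(b)<j\le b}\Delta_{jb},\qquad \Delta_0=\Delta_{m+1}=\emptyset .$$
Each $\Delta_j$ is determined by $\mathbf S_j$. For $1\le j\le m$, some pair $(j,b)$ selects weighting on $\Delta_j$, and some pair $(a,j)$ selects regression off $\Delta_j$.

For $0\le i\le j\le m$, define the *excursion* and its weight by
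$$E_{ij}=\Delta_i^c\cap\Delta_{i+1}\cap\dots\cap\Delta_j,\qquad \lambda^{ij}=\frac{\omega^j(\mathbf S_j)}{\omega^i(\mathbf S_i)} .$$
An excursion involves several states, while source $j$ sees only one of them. The next lemma shows that this one is enough.

**Lemma 1** (**Excursion identities**). *The following hold for any choice of the sets $A_{ab}$.*

1. *If $E_{ij}\neq\emptyset$, then $I_i\subseteq I_j$ and $E_{ij}$ is determined by $\mathbf S_j$. If also $1\le i<j$, then at each point of $E_{ij}$ some critical pair $(i,b)$ selects weighting.*
2. *For $i<j$ and bounded $\phi(\mathbf S_j)$ vanishing off $E_{ij}$,*
$$\mathbb E_j[\phi\,\lambda^{ij}]=\mathbb E_{j-1}[\phi\,\lambda^{i,j-1}].\tag{1}$$
3. *For bounded $\phi(\mathbf S_i)$ vanishing on $\Delta_i$,*
$$\mathbb E_i[\phi\,\mu^i]=\sum_{j=i}^m\mathbb E_j\big[\phi\;\mathbb 1_{E_{ij}}\lambda^{ij}\;\mathbb 1_{\Delta_{j+1}^c}\mu^{j+1}\big].\tag{2}$$

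*Empty excursions are omitted throughout.*

Every nuisance in these identities is evaluated only where its class is simple.

**Definition 6** (**Excursion estimator**). *Fix a scale $\gamma$.*

1. ***Sample split:*** *Divide each dataset so that every fit below uses fresh observations.*
2. ***Region estimation:*** *For each critical pair, compute $A_{ab}$ from source $b$ by Lemma 2.*
3. ***Nuisance estimation:*** *For each $i$, set $\hat\lambda^{ii}=1$ and fit $\hat\lambda^{ij}$ on $E_{ij}$ from Eq. (1), in increasing order of $j$. Then set $\hat\mu^{m+1}=Y$ and fit $\hat\mu^m,\dots,\hat\mu^1$ off their weighting regions from Eq. (2). Each fit uses the minimum-distance rule of Lemma 3.*
4. ***Evaluation:*** *Return the empirical version of Eq. (2) with $i=0$ and $\phi=1$, clipped to $[-1,1]$.*

**Theorem 3** (**Upper bounds**). *In the model of Def. 2, for arbitrary classes and every $\gamma\in(0,1)$,*
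$$\mathcal R_n\le C\left[\gamma+\Big(\frac{1+D(\gamma)}{n}\Big)^{1/8}\sqrt{\log(2/\gamma)}\right].\tag{3}$$
*If, for every critical pair, at least one of $\mathcal G_a,\mathcal F_b$ has dimension at most $d$, then*
$$\mathcal R_n\le C\sqrt{\frac{(1+d)\log(2n)}{n}}.\tag{4}$$

### 4.3 Lower bound

**Theorem 4** (**Every critical pair is an obstruction**). *In the model of Def. 2 with regular classes, suppose that some critical pair satisfies*
$$D_{ab}(\gamma)\ge2^{m+6}(m+1)^4n^4 .$$
*Then $\mathcal R_n\ge c\gamma^2$, where $c>0$ is absolute.*

In the hard instances, every nuisance other than $\omega^a$ and $\mu^b$ depends only on the markers.

## 5 Multiple robustness

**Corollary 1** (**Robustness patterns**). *Let all classes be regular and all cores have infinite range. Suppose $\mathcal G_a$ is unrestricted for $a\in\mathcal A$, $\mathcal F_b$ is unrestricted for $b\in\mathcal B$, and every other class has dimension at most $d$.*

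- *If $\mathcal A\times\mathcal B$ contains no critical pair, then Eq. (4) holds.*
- *Otherwise, $\mathcal R_n\ge c$ for all $n$.*

*In particular, if $\mathcal A$ and $\mathcal B$ partition $\{1,\dots,m\}$, the value is estimable exactly when $\mathcal A=\{j+1,\dots,m\}$ for some $0\le j\le m$.*

The remainder in [1, Thm. 6] is a sum of same-stage products of nuisance errors. This suggests that one good model per stage is enough. Cor. 1 shows that $2^m-m-1$ of these patterns fail for every estimator. There is no conflict with the identity in the proof in [1], where the regression at stage $i$ is that of the *fitted* next-stage function.

The answer also depends on the diagram. Take $m=3$, leave $\omega^1$ and $\mu^3$ unrestricted, and model the other four nuisances parametrically. In the full-history diagram the value is estimable at a nearly parametric rate. In the Markov diagram it is not estimable at all.

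## 6 Conclusion

Under two-sided overlap and for regular classes, a policy value can be learned from chained experiments exactly when the mutual dimensions of the critical pairs are finite. These pairs can be read from the diagram.

The characterization is exact for estimability and for the existence of a polynomial rate. The exponents in Eq. (3) and Thm. 4 do not match. Our constants grow exponentially with $m$, and we make no claim of computational efficiency. Necessity for non-regular classes and the case of one-sided overlap are not covered.

## References

[1] Y. Jung and A. Bellot. Efficient policy evaluation across multiple different experimental datasets. *NeurIPS*, 2024.

[2] E. Bareinboim and J. Pearl. Causal inference and the data-fusion problem. *PNAS*, 2016.

[3] J. Correa and E. Bareinboim. General transportability of soft interventions: Completeness results. *NeurIPS*, 2020.

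[4] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[5] L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

[6] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.

[7] J. Molina, A. Rotnitzky, M. Sued and J. Robins. Multiple robustness in factorized likelihood models. *Biometrika*, 2017.

[8] A. Luedtke, O. Sofrygin, M. van der Laan and M. Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

[9] V. Chernozhukov, W. Newey, R. Singh and V. Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

[10] M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

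[11] A. Huang, J. Chen and N. Jiang. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.

[12] L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[13] X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[14] D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[15] M. Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 1987.

[16] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

---

## A Related Work

Multiply robust estimators for a single longitudinal study are developed in [7, 8]. The $2^m$-fold robustness of [8] uses models for per-stage propensities. It does not conflict with Cor. 1, which concerns the cumulative ratios used in [1] and in off-policy evaluation. Products of errors from adjacent stages appear in the bias expansion of [9]. Our results show that adjacent pairs obstruct every estimator, and that further pairs can obstruct when variables leave the state.

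In off-policy evaluation, [10–13] give sufficient conditions based on value classes, ratio classes or recursive reweighting. Our forward fitting of ratios follows the idea in [11]. Foster et al. [14] show that a realizable value class and one-sided coverage do not suffice in general. Their lower bound, like that of Robins and Ritov [4], hides a random partition of a large space. We use the same device.

Hu and Peale [5] introduced the mutual fat-shattering dimension and used it to characterize realizable multiaccuracy. Our case $m=1$ is close to their problem. The critical pairs, the excursion identities and the cross-stage lower bounds have no counterpart there. Lemma 2 is inspired by Talagrand's witnesses of irregularity [15]. Lemma 3 is a version of the Yatracos minimum-distance method [16].

## B Proofs

We repeatedly use two facts. First, by Def. 1,
$$t\in I_b,\quad t<j\le b\quad\Longrightarrow\quad t\in I_j.\tag{5}$$
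In particular, $\mathbf Z_{ab}$ is part of $\mathbf S_j$ for $a\le j\le b$. Second, for bounded $h$,
$$\mathbb E_j[\omega^j\,h(\mathbf S_j,W_j)]=\mathbb E_\nu[h(\mathbf S_j,W_j)].\tag{6}$$

### B.1 Proof of Lemma 1

We claim that, for $i<j$,
$$E_{ij}=\bigcup_{b:\ i\le r(b)<j\le b}\big(E_{i,r(b)}\cap\Delta_{jb}\big).\tag{7}$$
Note that $\Delta_{jb}\subseteq\Delta_{lb}\subseteq\Delta_l$ whenever $r(b)<l\le j$. This gives the inclusion "$\supseteq$".

Conversely, a trajectory in $E_{ij}$ lies in some $\Delta_{jb}$. If $r(b)<i$, it would also lie in $\Delta_i$, a contradiction. Hence $i\le r(b)<j$, and the trajectory lies in $E_{i,r(b)}$. This proves Eq. (7).

In each term of Eq. (7), $I_{r(b)}\subseteq I_b$, so $I_{r(b)}\subseteq I_j$ by Eq. (5). Induction on $j$ now shows that a nonempty $E_{ij}$ has $I_i\subseteq I_j$ and is determined by $\mathbf S_j$.

For $j=i+1$, Eq. (7) forces $r(b)=i$. If $i\ge1$, the pair $(i,b)$ is then critical and selects weighting on $\Delta_{i+1,b}$. Since $E_{ij}\subseteq E_{i,i+1}$, part 1 follows.

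For part 2, $E_{ij}\subseteq E_{i,j-1}$, so $\mathbf S_i$ is part of both $\mathbf S_{j-1}$ and $\mathbf S_j$. By Eq. (6), both sides of Eq. (1) equal $\mathbb E_\nu[\phi/\omega^i]$.

For part 3, the events $E_{ij}\cap\Delta_{j+1}^c$, $j=i,\dots,m$, partition $\Delta_i^c$. The $j$-th event is determined by $W_0,\dots,W_j$, and $\mathbb E_\nu[Y\mid W_0,\dots,W_j]=\mu^{j+1}$ by the Markov property of the states. Therefore
$$\mathbb E_i[\phi\mu^i]=\mathbb E_\nu\Big[\frac{\phi Y}{\omega^i}\Big]=\sum_{j=i}^m\mathbb E_\nu\Big[\frac{\phi}{\omega^i}\,\mathbb 1_{E_{ij}}\mathbb 1_{\Delta_{j+1}^c}\,\mu^{j+1}\Big].$$
By part 1, the $j$-th integrand is a function of $(\mathbf S_j,W_j)$. Applying Eq. (6) gives Eq. (2). ∎

### B.2 Learning the regions

Call a family $\mathcal I$ of finite tuples *hereditary* if it contains the empty tuple and is closed under permuting and deleting entries. For a tuple $z$ and a set $A$, let $\mathrm{rk}_{\mathcal I}(A,z)$ be the largest length of a subtuple of $z$ that belongs to $\mathcal I$ and has all its entries in $A$.

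**Lemma 2** (**Learned split**). *Let $\mathcal I,\mathcal J$ be hereditary families with no common tuple longer than $D$. For $k\ge2$ and $L\ge1$, a randomized rule maps $Lk$ draws from any unknown law $Q$ to a set $A$ such that, for an independent $Z\sim Q^k$,*
$$\frac1k\,\mathbb E\big[\mathrm{rk}_{\mathcal I}(A,Z)+\mathrm{rk}_{\mathcal J}(A^c,Z)\big]\le2\Big(\frac{4D}{k-1}\Big)^{1/3}+\frac1L .$$

*Proof.* Let $I(A,z)$ be chosen uniformly among the index sets attaining $\mathrm{rk}_{\mathcal I}(A,z)$. Define $J(A^c,z)$ likewise for $\mathcal J$. For $t=1,\dots,L$, put
$$A_t=\Big\{x:\sum_{s<t}p_s(x)\le\sum_{s<t}q_s(x)\Big\}.$$
Then take a fresh tuple $X_t\sim Q^{k-1}$ and define, with probability over tie-breaking only,
$$p_t(x)=\Pr\{1\in I(A_t,(x,X_t))\},\qquad q_t(x)=\Pr\{1\in J(A_t^c,(x,X_t))\}.$$
Output $A=A_t$ for a uniformly random $t$.

The function $p_t$ vanishes off $A_t$, and $q_t$ vanishes on $A_t$. By induction, $|\sum_{s\le t}(p_s-q_s)|\le1$ pointwise. Set
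$$p(x)=\frac1L\sum_t\mathbb E\,p_t(x)=\Pr\{1\in I(A,Z)\mid Z_1=x\},$$
and define $q$ likewise. Then $|p-q|\le1/L$. By exchangeability, the quantity to be bounded is
$$\mathbb E[p(Z_1)+q(Z_1)]\le2y+\frac1L,\qquad\text{where } y=\mathbb E\sqrt{p(Z_1)q(Z_1)} .$$

It remains to bound $y$, which we may assume positive. Fix $1\le l\le k$. Let $Z'$ share its first $l$ entries with $Z$ and have fresh remaining entries. Let $A'$ be an independent copy of $A$. The indices in $I(A,Z)\cap J(A'^c,Z')\cap\{1,\dots,l\}$ give a tuple in both families, so there are at most $D$ of them.

Let $\alpha$ and $\beta$ be the conditional probabilities, given $Z_1,\dots,Z_l$, of $1\in I(A,Z)$ and of $1\in J(A'^c,Z')$. Conditional independence and exchangeability give $\mathbb E[\alpha\beta]\le D/l$.

For a symmetric function $h$ of $k-1$ i.i.d. variables, the conditional expectation given $l-1$ of them has variance at most $\frac{l-1}{k-1}\mathrm{Var}(h)$. Indeed, in the Hoeffding decomposition, conditioning retains the fraction $\binom{l-1}{s}/\binom{k-1}{s}\le\frac{l-1}{k-1}$ of the variance of order $s\ge1$.

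Apply this, given $Z_1$, to $h=\Pr\{1\in I(A,Z)\mid Z\}\in[0,1]$. We obtain $\mathrm{Var}(\alpha\mid Z_1)\le\frac{l-1}{k-1}p(Z_1)$, and similarly for $\beta$ and $q$. By Cauchy–Schwarz,
$$y^2\le\mathbb E[pq]\le\mathbb E[\alpha\beta]+\frac{l-1}{k-1}\,y\le\frac Dl+\frac{l-1}{k-1}\,y .$$
Taking $l=1+\lfloor y(k-1)/2\rfloor$ yields $y^3\le4D/(k-1)$. ∎

### B.3 Learning a nuisance on a region

**Lemma 3** (**Minimum-distance fit**). *Let $\mathcal H$ be a class bounded by $B^2$, let $f\in\mathcal H$, let $R$ be a known set, and let $P$ be a law from which we can sample. For an empirical measure $P_k$ of $k$ draws, let $\mathcal N\subseteq\mathcal H$ be a smallest $t$-cover in the seminorm $P_k[|\cdot|\mathbb 1_R]$. Put $\zeta^2=\mathbb E\log(2|\mathcal N|)/k$.*

*Suppose that, for each $\phi$ with $|\phi|\le\mathbb 1_R$, a statistic $\hat T(\phi)$ is available from further independent data. Suppose it is a sum of at most $m+1$ averages, each of $k$ i.i.d. terms bounded by $B^2$, and*
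$$|\mathbb E\hat T(\phi)-P[\phi f]|\le\epsilon .$$
*Then there is an estimator $\hat f\in\mathcal H$ with*
$$\mathbb E\,P[|\hat f-f|\mathbb 1_R]\le C(t+\zeta)+2\epsilon .$$

*Proof.* Write $\|h\|=P[|h|\mathbb 1_R]$. Symmetrization, followed by Massart's finite-class bound applied to the cover, gives
$$\mathbb E\sup_{h\in\mathcal H}(P-P_k)[|h-f|\mathbb 1_R]\le2t+C\zeta .$$
Hence the element $h^*\in\mathcal N$ closest to $f$ satisfies $\mathbb E\|h^*-f\|\le3t+C\zeta$.

Let $\Phi=\{\mathbb 1_R\,\mathrm{sign}(h-h'):h,h'\in\mathcal N\}$, and let $P_k'$ be a fresh empirical measure. Choose $\hat f\in\mathcal N$ to minimize
$$\max_{\phi\in\Phi}|\hat T(\phi)-P_k'[\phi h]|$$
over $h$. Let $\chi$ be the maximum, over $\phi\in\Phi$ and $h\in\mathcal N$, of $|\hat T(\phi)-\mathbb E\hat T(\phi)|+|(P_k'-P)[\phi h]|$, where $\phi$ is held fixed in the expectation. Hoeffding's maximal inequality, conditionally on $\mathcal N$, gives $\mathbb E\chi\le C\zeta$.

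Using the test $\mathbb 1_R\,\mathrm{sign}(\hat f-h^*)$ and the minimality of $\hat f$,
$$\|\hat f-h^*\|\le2\max_{\phi\in\Phi}|\hat T(\phi)-P_k'[\phi h^*]|+2\chi\le2\|h^*-f\|+2\epsilon+4\chi .$$
The triangle inequality completes the proof. ∎

### B.4 Proof of Theorem 3

Put $D=1+D(\gamma)$. We may assume that $\gamma<c_0$ and that $n/D$ exceeds a large constant, since otherwise Eq. (3) is trivial. Set
$$\eta=(D/n)^{1/4},\qquad L=\lceil1/\eta\rceil,\qquad k=\lfloor cn/L\rfloor,\qquad k'=\lfloor k/B^2\rfloor .$$
There are $O(m^2)$ fits, so the required fresh samples are available when $c$ is small enough.

**Regions.** Fix a critical pair $(a,b)$. Let $\mathcal I$ consist of the tuples of values of $\mathbf Z_{ab}$, with repetitions allowed, that extend to stage-$b$ states $\gamma$-shattered by $\mathcal F_b$. Define $\mathcal J$ in the same way from stage $a$ and $\mathcal G_a$.

Two states that agree on $\mathbf Z_{ab}$ belong to a common trajectory. A tuple in both families therefore has length at most $D$. Apply Lemma 2, with $Q$ the law of $\mathbf Z_{ab}$ in source $b$. The expected sum of the two ranks is at most $C\eta k$.

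In any source whose state contains $\mathbf Z_{ab}$, its law $Q'$ satisfies $Q'\le B^2Q$. Rejection sampling from $k$ draws of $Q$ produces a $\mathrm{Binomial}(k,B^{-2})$ number of draws of $Q'$. This number is at least $k'$ with probability at least $1/2$, and it is independent of the accepted values. So the expected ranks for $k'$ draws from $Q'$ are at most $C\eta k'$.

Now take $k'$ draws from source $j$. In each of the following cases, the largest $\gamma$-shattered subset of the draws has expected size at most $C\eta k'$:

- the class $\mathcal F_j$, on $\Delta_j^c$;
- the class $\mathcal G_j$, on $E_{ij}$ with $i<j$;
- the class $\mathcal G_i$, viewed as functions of $\mathbf S_j$, on $E_{ij}$ with $1\le i<j$.

Indeed, by the definition of $\Delta_j$ and Lemma 1(1), each region is covered by at most $m$ events on which a pair selects the class in question.

**Covers.** Put $\mathcal G_0=\{1/B\}$. The weight $\lambda^{ij}$ belongs to the class
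$$\{\,[g](\mathbf S_j)/[g'](\mathbf S_i):g\in\mathcal G_j,\ g'\in\mathcal G_i\,\},$$
where $[\cdot]$ clips to $[B^{-2},1]$. This class is bounded by $B^2$, and the quotient is Lipschitz in its two arguments. Products of covers therefore cover it.

Apply Prop. 1 to the empirical measure, with each class multiplied by the indicator of its region. It shows that every fit satisfies Lemma 3 with sample size $k'$, with $t=C\gamma$, and with
$$\mathbb E\zeta^2\le C\eta\log(2/\gamma).$$
This last expectation is over the learned regions. Write $\delta=\gamma+\sqrt{\eta\log(2/\gamma)}$.

**Error propagation.** Define
$$e_{ij}=\mathbb E\,\mathbb E_j[\mathbb 1_{E_{ij}}|\hat\lambda^{ij}-\lambda^{ij}|],\qquad e_i=\mathbb E\,\mathbb E_i[\mathbb 1_{\Delta_i^c}|\hat\mu^i-\mu^i|],$$
where the outer expectation is over the training data. Then $e_{ii}=e_{m+1}=0$.

For $\hat T$, use the empirical right-hand side of Eq. (1) or Eq. (2), with earlier estimates substituted. Apply Lemma 3 conditionally on all earlier fits, and then take expectations. For the weights,
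$$e_{ij}\le C\delta+2e_{i,j-1}.$$
For the regressions, note that $|\hat\lambda\hat\mu-\lambda\mu|\le|\hat\lambda-\lambda|+B^2|\hat\mu-\mu|$. For $j<m$, the law of $\mathbf S_{j+1}$ in source $j$ is at most $B^2g_{j+1}$. Hence
$$e_i\le C\delta+2\sum_{j=i}^m(e_{ij}+B^4e_{j+1}).$$
Induction bounds all these errors by $C\delta$. The final average has expected absolute bias at most $C\delta$ by the same calculation, and sampling error at most $C/\sqrt{k'}\le C\delta$. This proves Eq. (3).

For Eq. (4), let $A_{ab}$ be the whole range if $\mathcal F_b$ has dimension at most $d$, and let it be empty otherwise. No regions need to be learned, so we may take $k'=\lfloor cn\rfloor$. The shattered subsets above now have size at most $md$ at every scale. Taking $\gamma=c_0/(2\sqrt n)$ gives $\zeta^2\le C(1+d)\log(2n)/n$, and the same recursion applies. ∎

### B.5 Proof of Theorem 4

We construct two families of models, indexed by $\theta=\pm\beta$, where $\beta=c_1\gamma$ and $c_1\le1/8$ is a small absolute constant. Put $M=(m+1)n$ and $N=8M^2$. By hypothesis, $D_{ab}(\gamma)\ge2^mN^2$.

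**Step 1: Choosing trajectories.** Among the jointly shattered trajectories, $N^2$ have identical markers. Among these, there are $N$ trajectories $\tau_1,\dots,\tau_N$ on which the cores of $\mathbf Z_{ab}$ are either pairwise distinct or all equal. Call these the *linked* and *unlinked* cases.

The stage-$a$ cores of the $\tau_j$ are distinct and $\gamma$-shattered by $\mathcal G_a^\circ$. The same holds at stage $b$ for $\mathcal F_b^\circ$.

A convex symmetric class that $\gamma$-shatters $N$ points realizes every vector in $[-\gamma,\gamma]^N$ on them. To see this, take half-differences of the functions for opposite sign patterns. For each $\sigma$, this gives a vector $x$ with $\sigma_jx_j\ge\gamma$ for all $j$, and the convex hull of these vectors contains the cube by separation. Mixing with a constant shows that each of the two core classes realizes
$$j\mapsto\alpha+\alpha'u_j\qquad\text{for all }u\in\{\pm1\}^N,\quad|\alpha|\le\tfrac78,\quad|\alpha'|\le\tfrac\gamma8.\tag{8}$$

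**Step 2: The outcome regression.** For small $\rho$, let $p(u,v)=(1+\rho v+\beta uv)/4$ on $\{\pm1\}^2$. Define
$$\mu(u,v)=\frac v2-\kappa\Big(u-\frac{\beta v}{1+\rho v}\Big),\qquad\kappa=\frac{\beta}{2\{1-\beta^2/(1-\rho^2)\}} .$$
Under $p$,
$$\mathbb E[v\mid u]=\rho+\beta u,\qquad\mathbb E[u\mid v]=\frac{\beta v}{1+\rho v},\qquad\mathbb E\Big[\frac v{1+\rho v}\,\Big|\,u\Big]=\frac{\beta u}{1-\rho^2}.$$
Consequently,
$$\mathbb E_p[\mu\mid u]=\rho/2,\qquad\mathbb E_p[\mu\mid v]=v/2.\tag{9}$$
For small $c_1$ and $|\rho|\le\beta$, each $\mu(\cdot,v)$ has the form in Eq. (8).

**Step 3: The target law.** Fix balanced sign vectors $(u_j)$ and $(u'_j)$ of length $N$. They are equal except in the unlinked version of Case 3 below. We draw indices $J'$ and $J$, and write $U'=u'_{J'}$ and $U=u_J$. Variables in $I_a$ take their cores from $\tau_{J'}$, and variables in $I_b$ take theirs from $\tau_J$. All other cores are fixed.

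- **Case 1: $a=b$.** Let $J'=J$ with $\Pr(J=j)=(1-\theta u_j)/N$. Put $\rho=\beta\theta$.
- **Case 2: $a=b-1$.** Let $J'=J$ be uniform. Put $\rho=\beta\theta$.
- **Case 3: $a\le b-2$.** Let $J'$ be uniform, and draw a sign $\xi$ with $\mathbb E[\xi\mid J']=(\theta+U')/2$. In the linked case, put $J=J'$. In the unlinked case, draw $U$ as a conditionally independent copy of $U'$ given $\xi$, and then draw $J$ uniformly among the indices with $u_J=U$. Put $\rho=\beta\theta/(4-\theta^2)$.

In Case 3, $U$ is uniform and
$$\mathbb E[U\mid\xi]=\frac{2\xi-\theta}{4-\theta^2}.\tag{10}$$

In all cases, draw $V:=V_{b-1}$ with conditional mean $\rho+\beta U$. Then draw $V_b$ with conditional mean $\mu(U,V)$, and set $V_i=V_{i-1}$ for $i>b$. Here $V_m$ means $Y$. All remaining markers equal $1$, except in Case 3, where some of them carry $\xi$ as follows.

If $I_a\setminus I_b\ne\emptyset$, let $f$ be an element of this set that stays in the state longest, and let $V_f$ be an independent uniform sign. For $a\le i\le b-2$, put
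$$V_i=\begin{cases}\xi,&i\notin I_b,\\ \xi V_f,&i\in I_b,\ f\text{ exists and }f\in I_i,\\ 1,&\text{otherwise.}\end{cases}$$
This encoding has two properties.

**(P1)** *For $a<i<b$, the markers of $\mathbf S_i$ determine $\xi$.* Because $(a,b)$ is critical, there is an $l\in I_i\setminus I_b$. If $l\ge a$, then $V_l=\xi$. If $l<a$, then $l\in I_a$ by Eq. (5), so $f$ exists and belongs to $I_i$ and $I_{i-1}$. In that case $V_{i-1}$ is $\xi$ or $\xi V_f$, and both $V_{i-1}$ and $V_f$ are in the state.

**(P2)** *The markers of $\mathbf S_b$ other than $V$ are jointly independent of $(U,V)$.* Each equals $1$ or $\xi V_f$, and $V_f$ is an independent uniform sign.

We next check that this law factorizes according to the diagram.

- By Eq. (5), the cores in $I_a$ can be generated sequentially from their joint law, since each earlier one is still in the state.
- At stage $a$, the state determines $J'$. This covers the generation of $W_a$ in Cases 2 and 3.
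- In Case 3, consider $a<i<b$. If the trajectories are linked, $\mathbf Z_{ab}$ determines $J$. If they are unlinked, the conditional law of the next core depends only on $\xi$ and the earlier cores in $I_b$. These are available by (P1) and Eq. (5).
- The markers $V_i$ with $a<i\le b-2$ are functions of the current state.
- The cores in $I_b$ determine $U$, so $V_{b-1}$ and $V_b$ can be generated as specified.

By Eq. (9), the regressions are
$$\mu^i=\rho/2\quad(i<b),\qquad\mu^b=\mu(U,V),\qquad\mu^i=V_{i-1}\quad(i>b).$$
They belong to their classes by regularity and Eq. (8). In particular, $\psi=\rho/2$.

**Step 4: The sources.** Let $\nu_\theta$ denote the target law just constructed. Let $\nu_0$ be the same construction at $\theta=0$, with $\beta$ unchanged. For $i\ne a$, define $g_i$ through
$$\omega^i=\frac{\nu_\theta(\text{markers of }\mathbf S_i)}{\nu_0(\text{markers of }\mathbf S_i)}.$$
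For source $a$, put
$$\omega^a=(1-\theta U)(1+\rho V)\ \text{ in Case 1},\qquad\omega^a=\frac1{1-\theta U'}\ \text{ in Cases 2 and 3}.$$
In Case 1, source $a$ then has uniform $V$, and $U$ given $V$ follows $p(u\mid v)$. In the other cases, $U'$ has mean $-\theta$ in source $a$. All the $g_i$ are thus probability laws.

The joint law of the signs $U',U,\xi,V_f,V,V_b$ that are present has a fixed support of bounded size. Its probabilities are continuous in $(\beta,\theta)$ and positive at $(0,0)$. For small absolute $c_1$, all ratios therefore lie in $[1/2,3/2]$. For $i\neq a$, the function $\omega^i/B$ depends only on markers and belongs to $\mathcal G_i$. In each marker stratum, $\omega^a/B$ has the form in Eq. (8). So every instance belongs to the model.

We claim that, in each source, the law of the recorded markers is the same for $\theta=\beta$ and $\theta=-\beta$. For $i\ne a$, the input markers have law $\nu_0$ by construction. The input markers of source $a$ are constant or uniform. It remains to check the output marker given the inputs.

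- **Source $b-1$, Cases 1 and 2.** The input markers are constant and $U$ has mean $-\theta$. Hence $V$ has mean $\rho-\beta\theta=0$.
- **Source $a$, Case 3.** The sign $\xi$ has mean $(\theta-\theta)/2=0$ and is independent of $V_f$.
- **Source $b-1$, Case 3.** By (P1) and Eq. (10), the conditional mean of $V$ is $2\beta\xi/(4-\theta^2)$, which is even in $\theta$.
- **Source $b$.** The conditional law of $U$ given the markers is $p(u\mid V)$, using (P2) in Case 3. By Eq. (9), the conditional mean of $V_b$ is $V/2$.
- **Every other source.** The output marker is an independent uniform sign or a fixed function of the input markers.

This proves the claim.

**Step 5: Indistinguishability.** Choose the balanced sign vectors uniformly at random, independently when there are two. The value $\psi$ does not depend on this choice.

A record from source $i$ is part of a draw from $\nu_\theta/\omega^i$. Such a draw can be generated in two steps. First draw the signs and markers, from a law that does not depend on the sign vectors. Then draw each index uniformly among the $N/2$ indices with the required sign. The record is a fixed function of the indices and the recorded markers.

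Condition on the signs and markers of all $M$ records. In each of the at most two index families, a repetition has probability at most $M^2/N$. Given no repetition, and averaging over the sign vectors, the indices in each family are uniformly distributed distinct elements of $\{1,\dots,N\}$, whatever the signs are.

The data law is therefore within total variation $2M^2/N$ of a law generated from the recorded markers and independent distinct indices. By Step 4, that law is the same for $\theta=\pm\beta$. The two mixtures of data laws are thus within total variation $4M^2/N=1/2$.

Their policy values differ by $|\rho|\ge\beta^2/4$. Le Cam's inequality gives
$$\mathcal R_n\ge\tfrac12|\rho|\big(1-\tfrac12\big)\ge\frac{c_1^2\gamma^2}{16}.\qquad∎$$

### B.6 Proofs of Theorems 1 and 2 and Corollary 1

For Thm. 2(1), let $n\to\infty$ and then $\gamma\to0$ in Eq. (3). Part 2 follows from Thm. 4.

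For part 3, a polynomial bound on $D(\gamma)$ gives a polynomial rate by taking $\gamma$ to be a small negative power of $n$ in Eq. (3). Conversely, under a polynomial rate, some $n$ polynomial in $1/\gamma$ has $\mathcal R_n<c\gamma^2$. Thm. 4 then gives $D(\gamma)<2^{m+6}(m+1)^4n^4$.

Thm. 1 is the case $m=2$, in which all three pairs are critical.

For Cor. 1, if $\mathcal A\times\mathcal B$ contains no critical pair, Eq. (4) applies. Otherwise, take trajectories that differ in every core. They show that $D_{ab}(1)=\infty$ for a critical pair, so Thm. 4 applies for every $n$.

Finally, every adjacent pair $(a,a+1)$ is critical. If $\mathcal A$ and $\mathcal B$ partition the stages and the value is estimable, then $a\in\mathcal A$ with $a<m$ forces $a+1\in\mathcal A$. So $\mathcal A$ is a final segment. Conversely, for a final segment there is no pair $a\le b$ in $\mathcal A\times\mathcal B$. ∎
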